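# How Many SDN Routers Are Enough? Tight Bounds for Gradual Upgrades in ISP Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—An Internet service provider (ISP) that migrates to software-defined networking (SDN) wants the traffic engineering benefits of a full deployment while upgrading few routers. We determine the worst-case trade-off up to a constant factor. Links are bidirectional, traffic is known and splittable, each legacy router has one next hop per flow, and an SDN router may override only its own next hop. Let $V$ be the total amount, in rate times hops, by which a desired routing differs from the legacy one. On every topology we compute one upgrade order whose first $k$ routers, for every $k\ge 2$, carry all the traffic with at most $O(V\log k/k)$ more load on each link than the desired routing. The bound does not depend on the size of the network or the number of flows. It needs no tunnels or changes of link weights, and it is optimal already for cubic networks with minimum-hop routing. As a consequence, with equal router prices, one order comes within $1+\delta$ of the best utilization of any $k$ routers using $O(h\Gamma\log N/\delta)\cdot k$ routers. Here $N$ is the number of routers, $h$ bounds the hop length of legacy routes, and $\Gamma$ is the largest total capacity at a router divided by the smallest link capacity. For unrestricted networks, polylogarithmic factors are impossible under a standard complexity assumption.

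**Index Terms**—Hybrid SDN, gradual deployment, traffic engineering, multicommodity flows.

## I. INTRODUCTION

### Motivation

Backbone routers are replaced over several years, so an ISP that adopts SDN operates a hybrid network for a long time. A controller steers traffic at the upgraded routers, while the others keep following a protocol such as OSPF. Poularakis, Iosifidis, Smaragdakis and Tassiulas [1] asked which routers to upgrade, and when. They gave approximation algorithms for two measures of progress: the traffic that meets an SDN router, and the number of alternative paths that become available.

Both measures are proxies for relieving congestion. A flow may meet an SDN router and have nowhere useful to go, and many alternative paths may share one bottleneck. Simulations suggest that a few well-placed routers recover much of the benefit of full SDN [2]–[5]. To our knowledge, no theorem says how many are needed on a general topology.

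Two obstacles stand in the way. First, a legacy router sends a diverted packet straight back if its old route points that way. An alternative path may therefore be useless until all of its routers are upgraded. Second, the desired routing may move a huge number of small flows onto different paths, so that no single path is worth buying. Thus we ask: *how closely can $k$ upgraded routers reproduce an arbitrary routing, and which routers should come first?*

### Methodology and Contributions

The difference between the desired and legacy routes of a flow is a circulation. We show that any family of circulations can be approximated, on all links at once, by circulations confined to one small subgraph. We upgrade that subgraph, and outside it every flow stays on its legacy path. The results below hold in the model of Section II.

- *A tight law for partial upgrades.* With $k$ routers, any routing at distance $V$ from the legacy one can be emulated with additive error $O(V\log k/k)$ on every link (Theorem 2). One order serves all $k$, and unequal router prices are allowed. The bound is optimal, including the logarithm (Theorem 1).
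- *Minimizing upgrade costs for a utilization target.* In general this problem is very hard to approximate, even with constant slack in the target (Theorem 3). With equal router prices and slack $1+\delta$, we obtain the factor $O(h\Gamma\log N/\delta)$ for all budgets at once (Theorem 4). This is polylogarithmic when $h$ and $\Gamma$ are. The guarantee extends to multi-period schedules with falling prices and proportionally growing traffic (Corollary 2).
- *Unknown traffic.* Suppose that capacities and router prices are equal, and that OSPF weights may be reset once. In a network with $m$ links, the first $k$ routers of one order are then within a factor $1+(m/k)\,\mathrm{polylog}\,N$ of full SDN for every traffic matrix (Theorem 5).

These results are asymptotic. The constants are large, and we make no empirical claims.

Section II gives the model. Sections III and IV prove the lower and upper bounds. Section V treats cost minimization and Section VI unknown traffic. Section VII discusses related work, and Section VIII concludes.

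## II. MODEL AND PROBLEM FORMULATION

The network is a connected graph $G=(\mathcal N,\mathcal E)$ with $N$ nodes and $m$ links. Each link $e$ consists of two opposite arcs, each of capacity $c_e>0$. Upgrading node $n$ costs $b_n\ge1$. *Unit costs* means that $b_n=1$ for all $n$.

Each flow $f$ has an origin, a destination and a rate $\lambda_f$. Every node $n$ other than the destination has a legacy next hop $\mathrm{next}_f(n)$, and following next hops always leads to the destination. OSPF with a fixed tie-breaking rule is an example.

We describe flows by antisymmetric vectors on the arcs. A *routing* $Q=(q_f)$ gives each $f$ a flow $q_f$ of value $\lambda_f$ from its origin to its destination. The *load* of arc $(n,n')$ is $\sum_f\max\{q_f(n,n'),0\}$. The *utilization* of $Q$ is the largest ratio of load to capacity. The legacy routing is denoted by $(p_f)$.

Let $S$ be the set of upgraded nodes. A routing is *$S$-feasible* if every $q_f$ is acyclic and

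$$q_f(n,n')>0\quad\Longrightarrow\quad n\in S\ \text{ or }\ n'=\mathrm{next}_f(n).\tag{1}$$

Thus SDN nodes may split each flow freely, and there are no tunnels. Canceling cycles preserves (1) and increases no load. The least utilization $u(S)$ of an $S$-feasible routing is therefore given by a linear program (LP), as in [2]. It cannot increase when $S$ grows, and $u(\mathcal N)$ is the optimum under full SDN.

Give link $e=\{n,n'\}$ the length $w_0(e)=(b_n+b_{n'})/2\ge1$, and put $\|z\|=\sum_e w_0(e)|z(e)|$. The *distance* of $Q$ from the legacy routing is

$$V(Q)=\sum_f\|q_f-p_f\|.\tag{2}$$

With unit costs, $V(Q)$ counts rate times hops. Traffic that $Q$ does not move contributes nothing.

*Definition 1:* A set $S$ *emulates $Q$ with error $E$* if some $S$-feasible routing loads every arc by at most its load under $Q$ plus $E$.

For an order of the nodes, $S_B$ denotes its longest prefix of cost at most $B$. All input numbers are rational, and "efficiently" means in expected polynomial time with an always correct output.

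## III. LIMITS OF PARTIAL UPGRADES

We begin with the lower bound.

*Theorem 1:* For every integer $x\ge1$ and every sufficiently large $k$, there is an instance with unit costs, unit capacities, minimum-hop legacy routes, maximum degree $x+2$ and $m=\Theta(xk)$ such that:

1. some routing $Q$ has utilization 1 and $V(Q)=O(xk)$;
2. every set $S$ of at most $k$ nodes has $u(S)=\Omega(x\log k)$.

In particular, $k$ nodes can emulate $Q$ only with error $\Omega(V(Q)\log k/k)$.

*Proof:* Let $\nu=\lceil\sqrt{6k}\rceil$ and $g=\lfloor\frac12\log_2\nu\rfloor$. We use a greedy construction in the manner of Erdős and Sachs [9]. Start with a path on $\nu$ nodes, called the spine. While two unmatched nodes are at distance at least $g$, match them by a new edge, called a chord.

Every cycle then has more than $g$ edges. The unmatched nodes lie in one ball of radius $g-1$, so there are at most $3\sqrt\nu$ of them. Hence there are between $\nu/3$ and $\nu/2$ chords.

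Replace each chord by $x$ parallel paths of $3\nu$ links, called lanes. Create a flow of rate $x$ between the ends of each chord. The legacy routes follow the spine. The routing $Q$ spreads each flow evenly over its own lanes. It has utilization 1 and $V(Q)\le 2x\nu^2$.

Consider a lane node at distance $i$ from one end of its lane, where $1\le i\le\nu$. Every destination is within $i+\nu-1<3\nu-i$ hops through that end, so the legacy next hop points to that end. Crossing a lane therefore requires $\nu$ of its interior nodes to be upgraded. Since $k\le\nu^2/6$, at most $\nu/6$ lanes can be crossed.

At least $\nu/6$ flows can thus cross none of their own lanes. Every route of such a flow takes at least $g$ steps, where a step is a spine link or a whole lane. Fewer than $3\nu$ directed steps are available. One of them carries at least $(\nu/6)xg/(3\nu)=xg/18$. ∎

## IV. TIGHT EMULATION OF AN ARBITRARY ROUTING

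Our main result matches Theorem 1 on every network.

*Theorem 2:* Given any routing $Q$, we can efficiently compute an order of the nodes such that, for every $B\ge2$, the prefix $S_B$ emulates $Q$ with error

$$O\!\left(\frac{V(Q)\log B}{B}\right).$$

The implied constant is absolute.

The theorem follows from a statement about circulations.

*Lemma 1:* Let $(z_f)$ be circulations with $\sum_f\|z_f\|=V$. We can efficiently compute an order of the nodes with the following property. For every $B\ge2$ there are circulations $z'_f$ that vanish on all links with an end outside $S_B$ and satisfy

$$\sum_f|z_f(e)-z'_f(e)|=O(V\log B/B)\qquad\text{for every link }e.\tag{3}$$

*Proof of Theorem 2:* Apply Lemma 1 to $z_f=q_f-p_f$, and let $y_f=p_f+z'_f$. This is a flow of value $\lambda_f$. It equals $p_f$ on every link with an end outside $S_B$, so it satisfies (1). Since $y_f-q_f=z'_f-z_f$, equation (3) bounds the extra load. Finally, cancel the cycles of each $y_f$. ∎

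*Corollary 1:* With unit costs, equal capacities and minimum-hop legacy routes, one order satisfies $u(S_k)\le(1+O(m\log k/k))\,u(\mathcal N)$ for all $k\ge2$.

*Proof:* Let $Q$ be optimal under full SDN, and let $c$ be the common capacity. Minimum-hop routing gives $\|p_f\|\le\|q_f\|$. Hence $V(Q)\le2\sum_f\|q_f\|\le4mc\,u(\mathcal N)$. ∎

Theorem 1 shows that this is tight as well. The rest of the section proves Lemma 1.

### A. Tools

We work with paths and cycles $a$ that have positive *rates* $d_a$. The total rate of a family $\mathcal A$ is $d(\mathcal A)$. Its *volume* under lengths $w$ is $\sum_a d_aw(a)$, and its *congestion* is the largest total rate through a link.

A path is *anchored* in a subgraph $K$ if its two ends lie in one component of $K$. To *reroute* it in $K$ is to send its rate between its ends within $K$, possibly over several paths.

To *mark at threshold $\tau$* is to mark each item independently with probability $\min\{1,d_a/\tau\}$. The expected total length of the marked items is at most their volume divided by $\tau$.

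*Fact 1:* Fix an order of the items and mark them at threshold $\tau$. Let $R$ be the total rate before the first marked item, or the whole rate if none is marked. Then $\Pr[R>x]\le e^{-x/\tau}$, and hence $\mathbb E R\le\tau$.

Indeed, $R>x$ requires the shortest initial run of rate exceeding $x$ to be unmarked. We also use two published results.

*Fact 2 ([10]):* Consider a graph with $n\ge2$ nodes and nonnegative link lengths $y$. There are partitions $\mathcal P_i$ of its nodes, $i\in\mathbb Z$, such that nodes in one part of $\mathcal P_i$ are at distance at most $2^i$ and

$$\sum_i2^i|\partial\mathcal P_i|\le O(\log n)\sum_e y_e .$$

Here $\partial\mathcal P$ is the set of links joining different parts of $\mathcal P$.

To obtain this form, embed each component in a dominating random ultrametric of expected stretch $O(\log n)$, and take the balls of radius $2^i$.

*Fact 3 ([11, Thm. 8.3.23]):* Draw $M$ independent samples from a distribution. Over any family of events of VC dimension at most $D$, the largest difference between empirical and true probability has expectation $O(\sqrt{D/M})$.

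### B. From Circulations to Anchored Shortest Paths

Assume $V>0$. Fix $k\ge2$ and put $\tau=V/k$ and $\Lambda=\tau\ln(4k)$. Decompose each $z_f$ into at most $m$ directed simple cycles that agree with it in direction. List all these cycles as $C_1,C_2,\dots$ in order of non-increasing $w_0$-length. Their volume is $V$.

Mark the cycles at threshold $\tau$. Scan the list, starting from an empty subgraph. Add a cycle if it is marked or if it meets at least two components of the current subgraph. Let $K_j$ be the subgraph after step $j$, and let $K$ be the final one. Then $C_j$ meets at most one component of $K_j$.

A marked cycle increases the number of components by at most one. An unmarked cycle that is added decreases it. Hence the $i$-th unmarked addition comes after the $i$-th marked one, and is no longer. It follows that $\mathbb E\,w_0(K)\le2k$.

Call $C_j$ *exposed* at $e$ if $e\in C_j$ and $e\notin K_j$. The cycles exposed at $e$ precede the first marked cycle through $e$. By Fact 1, their rate exceeds $\Lambda$ with probability at most $1/(4k)$. At most $k$ links carry a total rate above $\tau$, and only these can fail. With probability at least $1/2$, therefore,

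$$w_0(K)\le8k,\qquad\text{and the exposed rate at every link is at most }\Lambda.\tag{4}$$

We repeat the marking until (4) holds.

If $C_j$ has at most one node in $K_j$, it is exposed at all its links, and we discard it. Otherwise, split it at its nodes in $K_j$. Each resulting subpath is either a link of $K_j$, which we retain, or an *ear*, all of whose links are exposed. Ears are anchored in $K$. They have congestion at most $\Lambda$ and volume at most $V$.

It remains to reroute the ears in a small supergraph of $K$. We first replace them by shortest paths.

*Lemma 2:* We can compute lengths $w\ge w_0$ and a rerouting of the ears in $G$ that uses only $w$-shortest paths, has congestion at most $2\Lambda$, and has $w$-volume at most $2V$.

*Proof:* Solve the LP that reroutes the ears with least $w_0$-volume subject to congestion at most $2\Lambda$. Let $\pi_e\ge0$ be optimal dual prices, let $\Pi=\sum_e\pi_e$, and put $w=w_0+\pi$. By complementary slackness, the optimal solution uses only $w$-shortest paths.

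Let $D$ be its $w$-volume. By strong duality the optimal value is $D-2\Lambda\Pi$, which is nonnegative. The ears themselves show that $D\le V+\Lambda\Pi$. Hence $\Lambda\Pi\le V$ and $D\le2V$. ∎

From now on, lengths, distances and volumes refer to $w$.

### C. One Round of Upgrades

The next lemma disposes of three quarters of the volume. Sampling at threshold $\tau/\log k$ would make every cut behave well, but would cost a second logarithm. We avoid this loss by cutting the paths into pieces whose samples have constant overlap, and by treating all piece lengths in one duality argument.

*Lemma 3:* Let $\mathcal A$ be a family of shortest paths anchored in $K$, of volume at most $U$, and let $\tau>0$. We can efficiently obtain $K'\supseteq K$ by adding paths of total length at most $28U/\tau$, and split the paths of $\mathcal A$ into subpaths anchored in $K'$, of three kinds:

1. *kept* subpaths, each of which is a link of $K'$;
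2. *served* subpaths, which can be rerouted together in $K'$ with congestion $O(\tau\log n')$, where $n'$ is the number of nodes of $K'$;
3. *deferred* subpaths, of total volume at most $U/4$.

*Proof:* Let $\varepsilon\le1/2$ be a small absolute constant that is a power of $1/2$, and put $\beta=\tau/\varepsilon^2$. Until its value is fixed in Step 6, implied constants do not depend on $\varepsilon$. Algorithm 1 outlines the procedure.

> **Algorithm 1** One Round
> 1. In each component, serve the longest paths along a spanning tree.
> 2. Add a random set of *red* paths, and merge nearby components into groups.
> 3. Add a random set of *blue* paths, and cut all paths into pieces at them.
> 4. Add a random sample of the pieces that have few rivals.
> 5. Serve pieces by solving an LP, and defer the rest.

*Step 1: Radii.* For each component $X$ of $K$, sort the paths anchored in it by non-increasing length. Take the maximal initial run of rate at most $\tau$, and serve it along a spanning tree of $X$.

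If any path remains, call $X$ *active*, and let $r_X$ be the length of the first remaining path. That path and the run have total rate above $\tau$, and each has length at least $r_X$. Therefore

$$\sum_{X\text{ active}}r_X\le U/\tau.\tag{5}$$

Only the remaining paths are considered below. For such a path $a$, let $X(a)$ be its component and put $r_a=r_{X(a)}\ge w(a)$.

*Step 2: Groups.* Mark the paths *red* at threshold $\tau$, and add the red paths. Initially, each active component $X$ together with its red paths forms a *group* of radius $r_X$.

While two groups are at distance at most four times the smaller of their radii, add a shortest path between them and unite them, together with that path. The new group takes the larger radius. Each union eliminates the smaller radius, so by (5) the connecting paths have total length at most $4U/\tau$. Every group is a connected subgraph. A path $a$ belongs to the group of $X(a)$, whose radius is at least $r_a$.

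Define

$$\mathrm{Near}(a)=\{g:\ r_g\ge r_a,\ \mathrm{dist}(a,g)\le r_a\},$$

and let $\Phi(a)$ consist of the paths of $\mathrm{Near}(a)$ outside the group of $a$. We claim that

$$\mathbb E\,d(\Phi(a))\le\tau.\tag{6}$$

The set $\mathrm{Near}(a)$ does not depend on the marks. Order it by non-increasing $r_g$, and let $g_0$ be its first red path, if there is one. Since $\mathrm{dist}(X(a),g_0)\le2r_a$, the paths $a$ and $g_0$ end in the same group. For any later path $g$,

$$\mathrm{dist}(X(g),g_0)\le r_g+\mathrm{dist}(g,a)+w(a)+\mathrm{dist}(a,g_0)\le4r_g .$$

The groups of $g$ and $g_0$ both have radius at least $r_g$, so they also coincide. Thus all of $\Phi(a)$ precedes $g_0$, and Fact 1 gives (6).

*Step 3: Pieces.* Independently mark the paths *blue* at threshold $\tau/\varepsilon$, and add the blue paths. Split each path at every node that it shares with a blue path of its own group. All subpaths are anchored in the subgraph built so far.

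A subpath that contains a link of such a blue path consists of that link alone, and we keep it. The other subpaths are *pieces*. They inherit the rate and group of their path.

Let $s$ be a piece of $a$. A piece $s'$ is a *rival* of $s$ if it shares a link with $s$ and either

- (i) it is in the same group and $w(s')\ge w(s)$, or
- (ii) it comes from a path in $\Phi(a)$.

In particular, $s$ is its own rival. Call $s$ *good* if its rivals have total rate at most $\beta$, and *bad* otherwise. Fix a path $a$ and a link $e$ of $a$. We show that $e$ lies in a bad piece $s$ of $a$ with probability at most $10\varepsilon$.

For type (i), condition on the red marks. Walk along $a$ from $e$ toward one end, including $e$. Order the paths of the group by the first link that they share with this walk. A path that shares a link with $s$ on this side precedes the first blue path, because $s$ contains no link of a blue path of its group. Applying Fact 1 on both sides, the paths of the group that share a link with $s$ have expected rate at most $2\tau/\varepsilon$. (This rate is taken to be zero if $e$ lies in no piece of $a$.)

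Each such path $g$ supplies at most two rivals of type (i). Indeed, $g$ is a shortest path, so all links that it shares with $s$ lie in a subpath of $g$ of length at most $w(s)$. If three pieces of $g$ had links in that subpath, the middle one would be shorter than $s$. By Markov's inequality, the rivals of type (i) have rate above $\beta/2$ with probability at most $8\varepsilon$.

For type (ii), inequality (6) shows that $\Phi(a)$ contains a blue path with probability at most $\varepsilon$. Suppose that it contains none. Take $g\in\Phi(a)$ and a blue path $g'$ in the group of $g$. We claim that $\mathrm{dist}(a,g')>r_a$.

- If $r_{g'}\ge r_a$, this holds because $g'\notin\Phi(a)$.
- If $r_{g'}<r_a$, the contrary would give $\mathrm{dist}(X(a),X(g'))<3r_a$. The groups of $a$ and $g$ both have radius at least $r_a$, so they would have been united.

Hence $g$ is not split within distance $r_a$ of $a$. The links that $g$ shares with $a$ lie in a subpath of $g$ of length at most $r_a$ whose ends are on $a$. They therefore lie in at most one piece of $g$. So the rivals of type (ii) have rate at most $d(\Phi(a))$. By (6), this exceeds $\beta/2$ with probability at most $2\varepsilon^2$.

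The three probabilities sum to at most $10\varepsilon$. Summing over $a$ and $e$ with weights $d_aw(e)$, the bad pieces have expected volume at most $10\varepsilon U$. We defer them.

*Step 4: Samples.* Condition on all marks, and let $T$ be a spanning forest of the subgraph built so far. *Class $j$* consists of the good pieces with length in $[2^j,2^{j+1})$. Let $W_j$ be its total rate, so that $\sum_j2^jW_j\le U$.

From class $j$ draw $M_j=\lfloor W_j/\tau\rfloor$ independent samples, with probabilities proportional to rate. Adding the sampled pieces completes $K'$. Their expected total length is at most $U/\tau$. The number of samples is polynomial, since each good piece has rate at most $\beta$.

Call a sample *crowded* if more than $\varepsilon^{-3}$ other samples are rivals of it. The expected number of such other samples is at most $\beta/\tau=\varepsilon^{-2}$. Hence each sample is crowded with probability at most $\varepsilon$. Moreover,

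$$\text{every link lies on at most }3\varepsilon^{-3}\text{ uncrowded samples.}\tag{7}$$

To see this, consider the uncrowded samples through the link, and choose one whose path $a$ has the smallest $r_a$. Those in other groups are its rivals of type (ii), so there are at most $\varepsilon^{-3}$ of them. Those in its own group are all rivals of the shortest among them, so there are at most $\varepsilon^{-3}+1$.

*Step 5: Partitions.* For a partition $\mathcal P$ of the nodes of $K'$, let $\mathrm{Sep}_j(\mathcal P)$ be the set of pieces of class $j$ whose ends lie in different parts. We find nonnegative random variables $\xi_j$ with $\mathbb E\xi_j=O(\varepsilon)W_j$ such that, for all $\mathcal P$ simultaneously,

$$d(\mathrm{Sep}_j(\mathcal P))\le10\tau\varepsilon^{-3}|\partial\mathcal P|+\xi_j.\tag{8}$$

Fix $j$. For each tree of $T$, take a tour that traverses every link twice. List the ends of the class-$j$ pieces in that tree in order of first visit, and weight each end by the rate of its piece. These weights are at most $\beta$. Cut the list into consecutive *blocks* of weight less than $2\beta$, all but the last having weight at least $\beta$. The blocks do not depend on the samples.

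Each block spans a segment of the tour, and different segments share no step. Call a block *broken* if its segment contains a link of $\partial\mathcal P$. At most $2|\partial\mathcal P|$ blocks are broken. The set $\mathrm{Br}$ of class-$j$ pieces with an end in a broken block thus satisfies

$$d(\mathrm{Br})\le4\beta|\partial\mathcal P|.\tag{9}$$

Assign each block to the part of $\mathcal P$ that contains its first node. Let $\mathrm{Sep}^*$ be the set of class-$j$ pieces whose two blocks are assigned to different parts. The sets $\mathrm{Sep}_j(\mathcal P)$ and $\mathrm{Sep}^*$ differ only within $\mathrm{Br}$.

Call a tree *large* if it has at least two blocks. Every piece of $\mathrm{Sep}^*$ has its ends in a large tree. If there is no large tree, (8) follows from (9) with $\xi_j=0$.

Otherwise, the large trees have $n_j\le4W_j/\beta$ blocks in total, and $W_j\ge\beta/2\ge2\tau$. Hence $M_j\ge W_j/(2\tau)$ and $n_j/M_j\le8\varepsilon^2$. Give each sample the weight $W_j/M_j\le2\tau$, and let $\hat d$ be the resulting estimate of $d$. Consider two families of sets of pieces, both defined from the blocks of large trees:

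- the sets separated by a partition of these blocks;
- the sets of pieces with an end in a given subset of these blocks.

View the pieces as edges between blocks. A set shattered by the first family contains no loop or cycle, because no partition separates exactly one edge of a cycle. The second family has at most $2^{n_j}$ members. Both therefore have VC dimension at most $n_j$. Let $\eta_j$ be the largest value of $|d-\hat d|$ on these families. Fact 3 gives $\mathbb E\eta_j=O(\varepsilon)W_j$.

Let $\mathrm{Br}'$ be the part of $\mathrm{Br}$ in large trees, and write $\mathrm{Sep}=\mathrm{Sep}_j(\mathcal P)$. Since $\mathrm{Sep}^*\subseteq\mathrm{Sep}\cup\mathrm{Br}'$,

$$\begin{aligned}d(\mathrm{Sep})&\le d(\mathrm{Br})+d(\mathrm{Sep}^*)\\&\le d(\mathrm{Br})+\hat d(\mathrm{Sep})+\hat d(\mathrm{Br}')+\eta_j\\&\le2d(\mathrm{Br})+\hat d(\mathrm{Sep})+2\eta_j .\end{aligned}$$

A separated sample is a path of $K'$, so it contains a link of $\partial\mathcal P$. By (7),

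$$\hat d(\mathrm{Sep})\le6\tau\varepsilon^{-3}|\partial\mathcal P|+\chi_j,$$

where $\chi_j$ is the weight of the crowded samples of class $j$ and $\mathbb E\chi_j\le\varepsilon W_j$. Together with (9) and $8\beta\le4\tau\varepsilon^{-3}$, this proves (8) with $\xi_j=\chi_j+2\eta_j$.

*Step 6: Routing.* Put $\ell_s=2^j$ for each piece $s$ of class $j$. Consider the LP that reroutes a fraction $\theta_s\in[0,1]$ of each good piece in $K'$, with congestion at most $L$, and minimizes $\sum_s(1-\theta_s)d_s\ell_s$. By duality its value is

$$\max_{y\ge0}\Big[\sum_sd_s\min\{\ell_s,\mathrm{dist}_y(s)\}-L\sum_{e\in K'}y_e\Big],\tag{10}$$

where $\mathrm{dist}_y(s)$ is the $y$-distance in $K'$ between the ends of $s$.

Fix $y$ and apply Fact 2 to $K'$. For class $j$, use the partition $\mathcal P_i$ with $2^i=\varepsilon2^j$. The minimum in (10) is at most $\varepsilon2^j$ for an unseparated piece, and at most $2^j$ for a separated one. By (8), the first sum in (10) is at most

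$$\varepsilon U+\sum_j2^j\xi_j+10\tau\varepsilon^{-4}\sum_i2^i|\partial\mathcal P_i| .$$

By Fact 2, a suitable $L=O(\tau\varepsilon^{-4}\log n')$ cancels the last term for every $y$. The LP value is then at most $\varepsilon U+\sum_j2^j\xi_j$, which has expectation $O(\varepsilon)U$.

Serve each piece with $\theta_s\ge1/2$ by scaling up its flow. Including Step 1, the served subpaths have congestion at most $2L+\tau$. Defer the other pieces. Their volume is at most four times the LP value.

Now fix $\varepsilon$ so that the expected deferred volume, including bad pieces, is at most $U/16$. The red, connecting, blue and sampled paths have expected total length at most $7U/\tau$. By Markov's inequality, both bounds of the lemma hold with probability at least $1/2$. They can be checked, so we repeat until they do. ∎

### D. Proof of Lemma 1

We first construct a set for one budget $B$. If $B<480$, take the empty set and $z'_f=0$, which gives error at most $V$. Otherwise put $k=B/240$, and carry out Section IV-B.

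Apply Lemma 3 to the shortest paths of Lemma 2, and then repeatedly to the deferred subpaths, which are again shortest paths. In round $i=0,1,\dots$ use

$$U_i=2V\cdot4^{-i},\qquad\tau_i=\tau\cdot2^{-i}.$$

Round $i$ adds length at most $56k\cdot2^{-i}$. With (4), the final subgraph has $w_0$-length at most $120k$. It has no isolated nodes, so its node set costs at most $240k=B$. In particular, it has at most $B$ nodes.

After $\lceil\log_4(2k)\rceil$ rounds, the deferred volume is at most $\tau$. All lengths are at least 1, so the deferred rate is at most $\tau$ too. Reroute these last subpaths along a spanning forest.

Each link of each path of Lemma 2 is kept at most once, so the kept links contribute congestion at most $2\Lambda$. The served subpaths contribute $\sum_iO(\tau_i\log B)$. Concatenating these routes reroutes all the ears in the final subgraph with congestion $O(\tau\log B)$.

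Form $z'_f$ from the cycles of $z_f$ that were not discarded, replacing each ear by its rerouting in the same direction. This is a circulation in the final subgraph. The differences $z_f-z'_f$ consist of discarded cycles, ears and reroutings. By (4), the left side of (3) is at most $\Lambda+O(\tau\log B)=O(V\log B/B)$.

To obtain one order, construct these sets for the budgets $2,4,8,\dots$, stopping once the budget covers all nodes. List the sets in turn without repetitions, followed by any remaining nodes. For $B\ge4$, the prefix $S_B$ either is $\mathcal N$ or contains the set built for a budget greater than $B/4$. For $2\le B<4$, take $z'_f=0$. ∎

## V. MINIMIZING THE UPGRADE COSTS

Theorem 2 compares a deployment with a given routing. We now compare it with the best deployment. Throughout this section, costs are unit.

*Theorem 3:* Fix $\eta>0$ and $A\ge1$, and assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. No deterministic polynomial-time algorithm, given an instance and an attainable limit $u$, always finds $S$ with

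$$u(S)\le Au\quad\text{and}\quad|S|\le2^{\log^{1-\eta}N}\min\{|S^*|:u(S^*)\le u\}.$$

This holds even for OSPF routes with symmetric weights.

*Proof:* An instance of Min-Rep is a bipartite graph on $n_0$ vertices whose sides are partitioned into sets $X_i$ and $Y_j$. A pair $(i,j)$ is *required* if some edge joins $X_i$ to $Y_j$. The task is to choose as few vertices as possible so that, for each required pair, both ends of one such edge are chosen. Under our assumption, Min-Rep has no polynomial-time $2^{\log^{1-\eta'}n_0}$-approximation for any fixed $\eta'>0$ [12].

Let $L=2n_0+2$. Build a network with *fat* and *thin* links as follows.

- Join the vertices of $X_i$, followed by a new node $e_i$, in a fat chain with link weights $1/(2n_0)$.
- Replace each edge by a fat lane of $L$ links of weight 1.
- For each required pair, create a node $t_{ij}$ and a flow of rate 1 from the start of chain $i$ to $t_{ij}$.
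- Join $t_{ij}$ to $e_i$ by a thin link of weight $L$.
- Join $t_{ij}$ to each vertex of $Y_j$ both by a thin link of weight 1 and by a fat path of two links of weight 1.

If necessary, join the components by bridges, which no route uses. Put $u=1/(4Am)$. Thin links have capacity 1, and fat links have capacity $F/u$, where $F$ is the number of flows.

Consider the destination $t_{ij}$. A vertex of $X_i$ forwards along its chain, since this route has weight at most $L+1/2$ and all other exits cost at least $L+1$. A vertex of $Y_j$ uses its thin link. The interior nodes of a lane from $X_i$ to $Y_j$ forward toward $Y_j$. A vertex of any other set $Y_{j'}$ is at distance at least $L$ from $t_{ij}$. Hence the first $n_0$ interior nodes of a lane from $X_i$ to $Y_{j'}$ forward back toward $X_i$.

Upgrading a Min-Rep solution gives every flow a fat route, and hence utilization at most $u$.

Conversely, suppose that $|S|<n_0$ and $u(S)\le Au<1/(2m)$. Every flow has a fat route obeying (1), since otherwise one of at most $2m$ thin arcs would carry at least $1/(2m)$. That route leaves chain $i$ at an upgraded vertex and crosses a lane. Because $|S|<n_0$, the lane ends in $Y_j$. Its end is upgraded too, since the route avoids the thin link there. Thus $S$ contains a Min-Rep solution.

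If $|S|\ge n_0$, all $n_0$ vertices form a solution of size at most $|S|$. Finally, $N$ is polynomial in $n_0$. ∎

A good guarantee must therefore depend on the network. Let $h$ bound the number of hops of the legacy route of any flow from any node. Let $c_{\min}$ be the smallest capacity, and put

$$\Gamma=\max_n\sum_{e\ni n}c_e/c_{\min}.$$

With equal capacities, $\Gamma$ is the maximum degree.

*Theorem 4:* For every $\delta\in(0,1]$ we can efficiently compute an order such that, with $\alpha=O(h\Gamma\log N/\delta)$,

$$u(S_{\alpha k})\le(1+\delta)\min_{|S|\le k}u(S)\qquad\text{for all }k\ge1 .$$

The reason is that a small deployment cannot move far from the legacy routing.

*Lemma 4:* An $S$-feasible routing $Q$ of utilization $u$ has $V(Q)\le(2h+1)\Gamma c_{\min}u|S|$.

*Proof:* Let $P_f(n)$ be the unit flow along the legacy route of $f$ from $n$, which is zero at the destination. Let $\mathbf 1_{nn'}$ be the unit flow on arc $(n,n')$. Flow conservation gives

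$$q_f-p_f=\sum_{(n,n'):\,q_f(n,n')>0}q_f(n,n')\big(\mathbf 1_{nn'}+P_f(n')-P_f(n)\big).$$

The bracket vanishes when $n'=\mathrm{next}_f(n)$. Otherwise $n\in S$, and the bracket has norm at most $2h+1$. The total load on arcs leaving nodes of $S$ is at most $\Gamma c_{\min}u|S|$. ∎

*Proof of Theorem 4:* For $i=0,\dots,\lceil\log_2N\rceil$, find the least $u_i$ for which some routing $Q_i$ has utilization at most $u_i$ and

$$V(Q_i)\le(2h+1)\Gamma c_{\min}u_i2^i .$$

This is an LP. By Lemma 4, $u_i\le u(S)$ whenever $|S|\le2^i$.

Put $k_i=(2h+1)\Gamma2^i/\delta$, so that $V(Q_i)\le k_i\cdot\delta u_ic_{\min}$. If $k_i\ge N$, let $S^i=\mathcal N$. Otherwise, Theorem 2 gives a set $S^i$ of $O(k_i\log N)$ nodes that emulates $Q_i$ with error $\delta u_ic_{\min}$. In both cases $|S^i|=O(k_i\log N)$ and $u(S^i)\le(1+\delta)u_i$.

List $S^0,S^1,\dots$ in turn without repetitions. Given $k\le N$, take $i=\lceil\log_2k\rceil$. The sets up to $S^i$ have $O(k_i\log N)\le\alpha k$ nodes in total. ∎

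The same order tells the ISP when to upgrade.

*Corollary 2:* Suppose that in period $t=1,\dots,T$ the rates are $\gamma_t\lambda_f$, every node has price $\rho_t$, and $\rho_1\ge\dots\ge\rho_T\ge0$. Given attainable utilization limits for the periods, we can efficiently find a schedule that meets them within a factor $1+\delta$. It costs at most $\alpha$ times as much as the cheapest schedule that meets them exactly.

*Proof:* By period $t$, upgrade the shortest prefix that meets the relaxed limits of periods $1,\dots,t$. Let $k_t$ be its size, and let $k_t^*$ be the number of nodes upgraded by then in an optimal schedule. Theorem 4 gives $k_t\le\alpha k_t^*$. This also holds when $k_t^*=0$, since the empty prefix then suffices. With $\rho_{T+1}=0$, our cost is $\sum_t(\rho_t-\rho_{t+1})k_t$, and the optimal cost is the same sum with $k_t^*$. ∎

## VI. UPGRADING WITHOUT A TRAFFIC FORECAST

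Lemma 1 also applies when the traffic is unknown at purchase time, provided that the OSPF weights may be reset once. The controller still adapts the routing to the actual traffic.

*Theorem 5:* Assume unit costs and equal capacities. From the topology alone we can efficiently compute OSPF weights and an order such that, for every $k\ge2$ and every traffic matrix,

$$u(S_k)\le\Big(1+O\Big(\frac{m\log k\,\log N\log\log N}{k}\Big)\Big)\,u(\mathcal N).$$

*Proof:* Abraham and Neiman [13] compute a spanning tree in which the tree distances between the ends of all $m$ links sum to $O(m\log N\log\log N)$. Give its links weight 1 and all other links weight $N$. Legacy routes then follow the tree.

Orient each link $e$. Let $\mathbf 1_e$ be the unit flow on $e$, and let $t_e$ be the unit tree flow between the same ends. Apply Lemma 1 to the circulations $z_e=\mathbf 1_e-t_e$. For the prefix $S_k$ we obtain circulations $z'_e$ with error $E=O(m\log k\log N\log\log N/k)$.

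Let $(q_f)$ be optimal under full SDN for any traffic matrix. A flow on a tree is determined by its net supplies, so $p_f=\sum_eq_f(e)t_e$. Put

$$y_f=p_f+\sum_eq_f(e)z'_e .$$

This flow satisfies (1), and $y_f-q_f=\sum_eq_f(e)(z'_e-z_e)$. With common capacity $c$, we have $\sum_f|q_f(e)|\le2c\,u(\mathcal N)$ for every $e$. The extra load on any arc is therefore at most $2c\,u(\mathcal N)E$. Cancel cycles to finish. ∎

## VII. RELATED WORK

*Hybrid SDN:* Agarwal, Kodialam and Lakshman [2] studied traffic engineering for a given set of SDN nodes, and our forwarding model follows theirs. Panopticon [8] places SDN switches so that flows can be made to pass through them. Caria et al. [5] partition an OSPF domain with SDN nodes and find numerically that few are needed.

*SDN Upgrading Problem:* The closest work is [1]. Its guarantees concern programmable traffic, available paths under uniform costs, and the one-period cost of a programmable-traffic target. They do not bound link loads. Hong et al. [6] give a deployment heuristic for link utilization. Xu et al. [7] give a randomized approximation algorithm for joint deployment and routing with a throughput objective. We know of no earlier counterpart of Theorem 2 or Theorem 4.

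*Timing Aspect:* Migration sequences were studied in [3], [4] through integer programs and greedy heuristics, and in [1] through submodular maximization. Corollary 2 gives a multi-period cost guarantee for utilization limits.

*Sparsification and Truncation:* For a single circulation, standard flow rounding [14] gives a bound like (3) without the logarithm. Theorem 1 shows that the logarithm is necessary for many commodities. Lemma 1 can be viewed as a multicommodity graph analogue of solenoidal Lipschitz truncation [15], which modifies a divergence-free field on a small set so as to make its gradient bounded.

Ultrasparsifiers [16] and $j$-trees [17] approximate a graph by a tree-like graph with few additional links or a small core. Such objects may be reweighted, and may use the whole graph. Here every node on a modified route must be paid for, and the error is additive.

*Techniques:* Buying the routes of randomly sampled demands comes from the sample-and-augment method [18]. Step 5 is in the spirit of cut sampling [19]. Combining LP duality with the tree embeddings of [10] to bound congestion follows Räcke [20]. The new ingredients are the reduction to anchored paths, the grouping and cutting that give constant overlap, and their combination into a bound with a single logarithm.

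## VIII. CONCLUSION

With bidirectional links, splittable known traffic and single-next-hop legacy forwarding, the worst-case error with which $k$ SDN routers emulate a routing at distance $V$ is $\Theta(V\log k/k)$. One upgrade order attains this bound for all budgets. On networks with short legacy routes and moderate router capacity, it yields near-optimal utilization at a polylogarithmic multiple of the minimum cost.

Three questions remain open. Our routes are loop-free but may be long, and it would be useful to bound their stretch. We have not treated legacy routers that split traffic over equal-cost paths. Finally, Theorem 3 shows that some dependence on the network is needed in Theorem 4, but not that the factor $h\Gamma$ is optimal.

## REFERENCES

[1] K. Poularakis, G. Iosifidis, G. Smaragdakis, and L. Tassiulas, "Optimizing gradual SDN upgrades in ISP networks," *IEEE/ACM Trans. Netw.*, vol. 27, no. 1, 2019.

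[2] S. Agarwal, M. Kodialam, and T. V. Lakshman, "Traffic engineering in software defined networks," in *Proc. IEEE INFOCOM*, 2013.

[3] M. Caria, A. Jukan, and M. Hoffmann, "A performance study of network migration to SDN-enabled traffic engineering," in *Proc. IEEE GLOBECOM*, 2013.

[4] T. Das, M. Caria, A. Jukan, and M. Hoffmann, "A techno-economic analysis of network migration to software-defined networking," arXiv:1310.0216, 2013.

[5] M. Caria, T. Das, A. Jukan, and M. Hoffmann, "Divide and conquer: Partitioning OSPF networks with SDN," in *Proc. IFIP/IEEE IM*, 2015.

[6] D. K. Hong, Y. Ma, S. Banerjee, and Z. M. Mao, "Incremental deployment of SDN in hybrid enterprise and ISP networks," in *Proc. ACM SOSR*, 2016.

[7] H. Xu, J. Fan, J. Wu, C. Qiao, and L. Huang, "Joint deployment and routing in hybrid SDNs," in *Proc. IEEE/ACM IWQoS*, 2017.

[8] D. Levin, M. Canini, S. Schmid, F. Schaffert, and A. Feldmann, "Panopticon: Reaping the benefits of incremental SDN deployment in enterprise networks," in *Proc. USENIX ATC*, 2014.

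[9] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, no. 3, 2004.

[11] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[12] G. Kortsarz, "On the hardness of approximating spanners," *Algorithmica*, vol. 30, no. 3, 2001.

[13] I. Abraham and O. Neiman, "Using petal-decompositions to build a low stretch spanning tree," *SIAM J. Comput.*, vol. 48, no. 2, 2019.

[14] D. Kang and J. Payor, "Flow rounding," arXiv:1507.08139, 2015.

[15] S. Schiffer, "An alternative approach to solenoidal Lipschitz truncation," arXiv:2207.06073, 2022.

[16] D. A. Spielman and S.-H. Teng, "Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems," in *Proc. ACM STOC*, 2004.

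[17] A. Mądry, "Fast approximation algorithms for cut-based problems in undirected graphs," in *Proc. IEEE FOCS*, 2010.

[18] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden, "Approximation via cost sharing: Simpler and better approximation algorithms for network design," *J. ACM*, vol. 54, no. 3, 2007.

[19] D. R. Karger, "Random sampling in cut, flow, and network design problems," *Math. Oper. Res.*, vol. 24, no. 2, 1999.

[20] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," in *Proc. ACM STOC*, 2008.
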